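# One Union Bound is Enough: A Short Proof of Robust Generalization with Transduction and Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

Transduction and rejection are two ways to strengthen a learner facing adversarial test inputs. Palumbo et al. (2024) combined them in a learner whose outputs have robust error at most $(\mathrm{VC}(\mathcal H)\log(2n)+\log(1/\delta))/n$, provided the data has a margin of two thirds of the adversarial budget. Their proof applies a robust generalization theorem at an intermediate perturbation and transfers the result through Tramèr's classifier-to-detector reduction. We prove the theorem, with the same constants, without any of these ingredients. Our learner keeps a selective classifier if, for every possible clean test set, it is error-free relative to some hypothesis that fits the training data. The theorem then follows from one classical union bound on clean data. The argument works for an arbitrary margin and retains the original completeness guarantee. It also covers every output of the original learner.

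## 1. Introduction

Several works study defenses that use *transduction*, where the learner sees the unlabeled test inputs, or *rejection*, where it may abstain (Goldwasser et al., 2020; Montasser et al., 2021; Tramèr, 2022). Palumbo et al. (2024) combine the two against a bounded perturbation set $\mathcal U$. Their main result, Theorem 4.1, assumes $\mathrm{OPT}_{\mathcal U^{2/3}}=0$ and constructs a set $\Delta$ of selective classifiers. With high probability, every member of $\Delta$ has small error.

That guarantee, *soundness*, would hold vacuously for an empty $\Delta$. Palumbo et al. also show *completeness*: $\Delta$ is nonempty when $\mathrm{OPT}_{\mathcal U^2}=0$. We prove both properties. We then show that our set contains theirs, so the new proof gives the bound for their learner as well.

The simplification comes from the definition of $\Delta$. The original proof works at a point one third of the way from the clean input to the perturbed one. The learner cannot locate this point, so the proof takes both an intersection and a union over its possible positions. We instead quantify over the possible clean inputs themselves. No geometry is then needed for soundness.

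**Table 1. Summary of the two proofs.** The error bound and the completeness condition are the same. We use the cube root of $\mathcal U$ only when comparing the two learners.

| | Palumbo et al. (2024) | This paper |
|---|---|---|
| Perturbation set, for soundness | Symmetric, with a cube root | Arbitrary |
| Soundness condition | $\mathrm{OPT}_{\mathcal U^{2/3}}=0$ | $\mathrm{OPT}_{\mathcal W}=0$, for any chosen $\mathcal W$ |
| Deterministic part | Intermediate perturbations, Tramèr's reduction, a learner with two branches | The clean test set is one of the candidates |
| Probabilistic part | Theorem 1 of Montasser et al. (2021), which uses a robust shattering dimension, a robust Sauer lemma and symmetrization | The ordinary Sauer lemma and symmetrization |

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 gives the proof and the comparison of learners, and Section 5 concludes.

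## 2. Related Work

Our probabilistic step is the double-sample argument of Vapnik and Chervonenkis (1971), in the pair-swapping form of Blumer et al. (1989). Its only input is the lemma of Sauer (1972) and Shelah (1972), whose standard proof we include in Appendix A.1.

Apart from Palumbo et al. (2024), the closest work is that of Montasser et al. (2021), who prove the same bound without rejection when $\mathrm{OPT}_{\mathcal U^2}=0$. The idea of charging adversarial errors to mistakes on the unseen clean test set is theirs. Goldwasser et al. (2020) introduced transduction with rejection, for arbitrary perturbations. Deciding where to abstain by considering every explanation of the data appears in Kalai and Kanade (2021) and in reliable learning (Rivest and Sloan, 1988; Balcan et al., 2023). Our contribution is to combine these ideas in definition (1) below, which makes the remaining tools of the original proof unnecessary.

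In the inductive setting, Montasser (2026) and Hanneke and Shaeiri (2026) recently obtained robust risk $O((\mathrm{VC}(\mathcal H)+\log(1/\delta))/n)$ by bagging. For norm balls, one can run their learners at half the budget and apply the reduction of Tramèr (2022). This always produces a selective classifier and has a better asymptotic rate. However, it loses a constant factor, so it does not give the exact inequality considered here. It also requires a leave-one-out analysis and a conversion to high probability.

## 3. Preliminaries

Let $\mathcal H$ be a class of functions from $\mathcal X$ to $\{\pm1\}$, let $d=\mathrm{VC}(\mathcal H)$, and let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$. Logarithms are in base 2, as in Palumbo et al. (2024, Appendix A.5). We make the usual measurability assumptions.

A *perturbation set* $\mathcal U$ assigns to each input $x$ a set $\mathcal U(x)\subseteq\mathcal X$ containing $x$. Its inverse is $\mathcal U^{-1}(z)=\{x:z\in\mathcal U(x)\}$, and its powers are defined by composition. A cube root $\mathcal U^{1/3}$ is a perturbation set $\mathcal V$ with $\mathcal V^3=\mathcal U$, and then $\mathcal U^{2/3}=\mathcal V^2$. Bold letters denote $n$-tuples, on which functions and perturbation sets act coordinatewise.

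**Robustness.** For a perturbation set $\mathcal W$, a hypothesis is *$\mathcal W$-robust at $\mathbf u$* if it is constant on each $\mathcal W(u_i)$. We write
$$
\mathrm{OPT}_{\mathcal W}=\inf_{h\in\mathcal H}\ \Pr_{(x,y)\sim\mathcal D}\big[\exists z\in\mathcal W(x):h(z)\ne y\big].
$$

**Rejection.** A *selective classifier* is a map $g:\mathcal X\to\{\pm1,\perp\}$. It errs when it predicts the wrong label or rejects an unperturbed input. For clean inputs $\mathbf u$, observed inputs $\mathbf z$ and labels $\mathbf v$, its error is
$$
\mathrm{err}^{\mathrm{rej}}(g;\mathbf u,\mathbf z,\mathbf v)=\frac1n\Big|\big\{i:\ g(z_i)=-v_i\ \text{ or }\ (g(z_i)=\perp\text{ and }z_i=u_i)\big\}\Big|.
$$

**Transduction+Rejection.** Training data $(\mathbf x,\mathbf y)$ and test data $(\tilde{\mathbf x},\tilde{\mathbf y})$ are drawn independently from $\mathcal D^n$. An adversary who sees both chooses $\tilde{\mathbf z}\in\mathcal U(\tilde{\mathbf x})$. The learner receives $(\mathbf x,\mathbf y,\tilde{\mathbf z})$.

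## 4. Theoretical Analysis

We state the result for an arbitrary margin $\mathcal W$, since the proof uses no relation between $\mathcal W$ and $\mathcal U$.

**Theorem 4.1.** *For any class $\mathcal H$ and perturbation sets $\mathcal U$ and $\mathcal W$, there is a transductive learner that constructs a set $\Delta$ of selective classifiers with the following properties, for all $n\ge1$, $\delta>0$ and $\mathcal D$.*

*(a) Soundness. If $\mathrm{OPT}_{\mathcal W}=0$, then with probability at least $1-\delta$, for every $\tilde{\mathbf z}\in\mathcal U(\tilde{\mathbf x})$ and every $g\in\Delta$,*
$$
\mathrm{err}^{\mathrm{rej}}(g;\tilde{\mathbf x},\tilde{\mathbf z},\tilde{\mathbf y})\le\frac{\mathrm{VC}(\mathcal H)\log(2n)+\log(1/\delta)}{n}.
$$

*(b) Completeness. If $\mathcal U=\mathcal U^{-1}$ and $\mathrm{OPT}_{\mathcal U^2}=0$, then almost surely $\Delta\neq\emptyset$ for every $\tilde{\mathbf z}\in\mathcal U(\tilde{\mathbf x})$.*

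Taking $\mathcal W=\mathcal U^{2/3}$ gives the theorem of Palumbo et al. and its completeness guarantee. Taking $\mathcal W(x)=\{x\}$ shows that ordinary realizability already suffices for soundness. The benefit of a larger margin is a larger set $\Delta$.

**Proof.** Let $\mathcal H_{\mathrm{tr}}=\{h\in\mathcal H:h(\mathbf x)=\mathbf y\}$. Call $\mathbf u\in\mathcal X^n$ a *candidate* if $\tilde{\mathbf z}\in\mathcal U(\mathbf u)$ and some $f\in\mathcal H_{\mathrm{tr}}$ is $\mathcal W$-robust at both $\mathbf x$ and $\mathbf u$. The learner outputs
$$
\Delta=\Big\{g:\ \text{for every candidate }\mathbf u\text{ there is }h\in\mathcal H_{\mathrm{tr}}\text{ with }\mathrm{err}^{\mathrm{rej}}\big(g;\mathbf u,\tilde{\mathbf z},h(\mathbf u)\big)=0\Big\}.\tag{1}
$$
This set depends on the data only through $(\mathbf x,\mathbf y,\tilde{\mathbf z})$. For (a), we may assume $d<\infty$ and $\delta<1$. Put $k=d\log(2n)+\log(1/\delta)$.

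**Step (1): Reduction to clean data.** A hypothesis of $\mathcal W$-robust risk at most $\eta$ is correct and $\mathcal W$-robust on all $2n$ examples with probability at least $1-2n\eta$. Since $\mathrm{OPT}_{\mathcal W}=0$, we may take $\eta$ arbitrarily small. Hence, almost surely,
$$
\text{some }f\in\mathcal H\text{ is correct and }\mathcal W\text{-robust on all }2n\text{ examples.}\tag{2}
$$
On this event, $\tilde{\mathbf x}$ is a candidate whichever $\tilde{\mathbf z}\in\mathcal U(\tilde{\mathbf x})$ is chosen. So each $g\in\Delta$ makes no error against the labels $h(\tilde{\mathbf x})$ of some $h\in\mathcal H_{\mathrm{tr}}$. Against the true labels, $g$ can therefore err only at indices where $h(\tilde x_i)\ne\tilde y_i$. It remains to show that, with probability at least $1-\delta$, no $h\in\mathcal H_{\mathrm{tr}}$ has more than $k$ such indices.

**Step (2): The union bound.** Generate the data by drawing $n$ pairs of independent examples. In each pair, a fair coin decides which example goes to the training set and which to the test set. Condition on the pairs, so that only the coins are random.

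Each $h\in\mathcal H$ now has a fixed *mistake set*, consisting of those of the $2n$ positions that it mislabels. By Sauer's lemma, there are at most $\sum_{j=0}^d\binom{2n}{j}$ distinct mistake sets, and by (2) one of them is empty. The number of nonempty ones is thus at most
$$
\sum_{j=1}^d\binom{2n}{j}\le(2n)^d.
$$
The inequality holds because every nonempty set of at most $d$ positions is the set of entries of a $d$-tuple.

If $h\in\mathcal H_{\mathrm{tr}}$ has more than $k$ test mistakes, then its mistake set has more than $k$ elements and lies entirely in the test set. A fixed set $E$ of positions lies in the test set with probability $0$ if it contains a whole pair, and with probability $2^{-|E|}$ otherwise. The failure probability is therefore at most $(2n)^d\,2^{-k}=\delta$. This proves (a).

**Step (3): Completeness.** Under the assumptions of (b), statement (2) holds almost surely with $\mathcal U^2$ in place of $\mathcal W$. Let $f\in\mathcal H_{\mathrm{tr}}$ be the hypothesis it provides. For any candidate $\mathbf u$, both $u_i$ and $\tilde z_i$ lie in $\mathcal U(\tilde z_i)\subseteq\mathcal U^2(\tilde x_i)$, so $f(\tilde{\mathbf z})=f(\mathbf u)$. Taking $g=h=f$ in (1) shows that $f\in\Delta$. ∎

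### 4.1. Recovering the Original Learner

We now check that changing the learner has lost nothing. Let $\mathcal V=\mathcal U^{1/3}$ be symmetric, as it is in the proof of Palumbo et al., and let $\mathcal W=\mathcal V^2$. Tramèr's reduction turns $h$ into the selective classifier $F(h)$, which outputs $h(z)$ if $h$ is constant on $\mathcal V(z)$ and $\perp$ otherwise. Define
$$
S(\mathbf t)=\{h\in\mathcal H_{\mathrm{tr}}:h\text{ is }\mathcal V\text{-robust at }\mathbf x\text{ and }\mathbf t\},\qquad
I=\bigcap_{\mathbf t\in\mathcal V^2(\tilde{\mathbf z})}S(\mathbf t),\qquad
J=\bigcup_{\mathbf t\in\mathcal V^2(\tilde{\mathbf z})}S(\mathbf t).
$$
The learner in Section 4 of Palumbo et al. outputs $F(J)$ if $|J|=1$, and $F(I)$ otherwise.

**Proposition 4.2.** *We have $F(I)\subseteq\Delta$. If all members of $F(J)$ agree on $\tilde{\mathbf z}$, then also $F(J)\subseteq\Delta$. In particular, Theorem 4.1(a) holds for the original learner, and $\Delta$ is nonempty whenever that learner's output is.*

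**Proof.** Let $\mathbf u$ be a candidate, and let $f\in\mathcal H_{\mathrm{tr}}$ be $\mathcal V^2$-robust at $\mathbf x$ and $\mathbf u$. Since $\tilde{\mathbf z}\in\mathcal V^3(\mathbf u)$, there is a chain $\tilde{\mathbf z},\mathbf a,\mathbf b,\mathbf u$ whose consecutive terms are $\mathcal V$-perturbations of each other.

Any $h\in I$ is $\mathcal V$-robust at $\tilde{\mathbf z}$, $\mathbf a$ and $\mathbf b$. Hence $F(h)(\tilde{\mathbf z})=h(\mathbf a)=h(\mathbf b)=h(\mathbf u)$, as (1) requires.

For the second claim, $\mathcal V(b_i)\subseteq\mathcal V^2(u_i)$ gives $f\in S(\mathbf b)\subseteq J$. Since $a_i\in\mathcal V(\tilde z_i)\cap\mathcal V^2(u_i)$, the value $F(f)(\tilde z_i)$ is either $\perp$ or $f(a_i)=f(u_i)$. It is not $\perp$ when $\tilde z_i=u_i$, because $f$ is robust there. So $F(f)$ makes no error against the labels $f(\mathbf u)$, and neither does any classifier that agrees with it on $\tilde{\mathbf z}$. ∎

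The last paragraph is the overlapping-balls argument of Tramèr (2022), which Palumbo et al. also use. Appendix A.2 gives an example in which the original learner outputs nothing while $\Delta$ is nonempty.

**Remark.** When $\mathcal U(x)=\{x\}$, the original learner outputs exactly $\mathcal H_{\mathrm{tr}}$, and its guarantee is the statement proved in Step (2). Any proof covering that learner must therefore establish this classical statement. Step (1) is all that we add to it to obtain soundness.

## 5. Conclusion

The realizable guarantee for transduction with rejection follows from the classical double-sample bound once the learner quantifies over candidate clean test sets. The resulting proof is short and keeps the original constants. It also shows that the margin controls only how often the learner can answer. It would be interesting to know whether the same constants can be attained under $\mathrm{OPT}_{\mathcal U^{2/3}}=0$ by a learner that always answers.

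## Appendix

## A. Proof Details

### A.1. Sauer's Lemma

We give the standard argument, usually credited to Pajor (1985).

**Lemma A.1.** *A class of VC dimension $d$ induces at most $\sum_{j=0}^d\binom Nj$ labelings on any sequence $s_1,\dots,s_N$ of inputs.*

**Proof.** A family $\mathcal F$ of subsets of $[N]$ *shatters* $T$ if every subset of $T$ equals $T\cap A$ for some $A\in\mathcal F$. We show by induction on $|\mathcal F|$ that $\mathcal F$ shatters at least $|\mathcal F|$ sets. A family with one member shatters $\emptyset$.

For a larger family, choose $p$ belonging to some but not all members. Split $\mathcal F$ into $\mathcal F_0$ and $\mathcal F_1$ according to membership of $p$. By induction, these shatter at least $|\mathcal F_0|$ and $|\mathcal F_1|$ sets, none of which contains $p$. A set shattered by either part is shattered by $\mathcal F$. If $T$ is shattered by both, then $\mathcal F$ also shatters $T\cup\{p\}$. This gives at least $|\mathcal F_0|+|\mathcal F_1|$ sets.

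Apply this to the family of sets $\{j:h(s_j)=1\}$ for $h\in\mathcal H$, which shatters no set of size greater than $d$. ∎

### A.2. The Containment Can Be Strict

We adapt the two-point example of Palumbo et al. Let $\mathcal X=\mathbb R$, and let $\mathcal V$, $\mathcal W$ and $\mathcal U$ be closed balls of radii $1$, $2$ and $3$. Let $\mathcal H$ consist of the thresholds $h_w$ for $w\in\mathbb R$, where $h_w(x)=1$ exactly when $x\ge w$. Let $\mathcal D$ be uniform on $(-5/2,-1)$ and $(5/2,1)$, and suppose both examples occur in the training set.

A consistent threshold that is $\mathcal W$-robust at $\mathbf x$ has $-1/2<w\le1/2$. So every candidate satisfies $|u_i|>3/2$ for all $i$. Let $g$ reject $[-3/2,3/2]$ and agree with $h_0$ elsewhere. Then $g$ accepts $\tilde z_i$ whenever $\tilde z_i=u_i$. Any accepted $\tilde z_i$ has the sign of $u_i$, because $|\tilde z_i-u_i|\le3$. Thus $g\in\Delta$ under every attack.

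Now let the adversary move every test input to $0$. A member of $I$ would be constant on $[-3,3]$ and could not fit the training set, so $I=\emptyset$. Taking $\mathbf t=(2,\dots,2)$ shows that $J$ contains every $h_w$ with $|w|<1/2$. The original learner therefore outputs the empty set. Under this attack, any learner without rejection has expected error $1/2$.

### A.3. A Variant of the Original Learner

In their Appendix A.3, Palumbo et al. relax the test $|J|=1$ to the requirement that $\tilde{\mathbf z}$ receive a unique labeling. Proposition 4.2 covers this variant when the labelings are compared after applying $F$. If they are compared before applying $F$, the variant is not sound, as the following example shows. Their main theorem is unaffected.

Let $N=2n^2$. Take $N$ disjoint stars, where star $j$ has center $j$ and a leaf $(j,A)$ for each $A\subseteq[N]$. Let $\mathcal V$ map each vertex to its closed neighborhood, and let $\mathcal D$ be uniform on the centers with label $1$. For $A\subseteq[N]$, let $h_A$ equal $-1$ exactly on the leaves $(j,A)$ with $j\notin A$. These negative sets are pairwise disjoint, so $d=1$. Also $h_{[N]}\equiv1$, so $\mathrm{OPT}_{\mathcal V^2}=0$.

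Take $\tilde{\mathbf z}=\tilde{\mathbf x}$, on which all hypotheses agree, and let $A$ be the set of training inputs. Choosing $t_i=(\tilde x_i,[N])$ shows that $h_A\in J$. With probability at least $1-n^2/N=1/2$, no test input lies in $A$, and then $F(h_A)$ rejects every clean test input. This violates the bound for $\delta=1/4$ and $n\ge8$.

## B. Limitations

As in the original theorem, $\Delta$ is not guaranteed to be nonempty when only $\mathrm{OPT}_{\mathcal U^{2/3}}=0$ is assumed, and no computational efficiency is claimed. We treat the main theorem of Palumbo et al. and its completeness guarantee. We do not revisit their appendix results on the agnostic case, rejection alone, perturbed training data or the relaxed robust shattering dimension.
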